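# On consistency of corrected least squares in high-dimensional logistic regression: a short proof

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Lewis & Battey (2024) estimate logistic regression coefficients by shifting and rescaling the ordinary least squares estimator, a construction that remains available when the data are separated. Their main theorem states that the result is consistent, uniformly over sparse linear combinations of the coefficients and over a class of designs. We give a short, self-contained proof. Centring at the estimated scale factor instead of the true one writes the error exactly as least squares noise plus one increment of a Lipschitz function. The same function controls the scale factor, and a fourth moment controls the noise. No covering argument or exponential inequality is needed. The proof gives a finite-sample bound and extends the permitted sparsity of the linear combinations from $O(1)$ to $o(n)$, which cannot be improved.

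*Some key words*: Binary responses; Consistency; Least squares; One-step estimator; Separation.

## 1. INTRODUCTION

### 1.1. *Background*

Consider independent responses $Y_1,\ldots,Y_n\in\{-1,1\}$ following the logistic model

$$
\mathrm{pr}(Y_i=1)=\frac{e^{x_i^T\beta^*}}{1+e^{x_i^T\beta^*}},
$$

with fixed covariates $x_i\in\mathbb R^p$ and $p<n$. Separation of the data prevents maximum likelihood estimation of $\beta^*$ (Albert & Anderson, 1984). For Gaussian designs, separation has limiting probability one once $p/n$ exceeds a threshold (Candès & Sur, 2020).

Lewis & Battey (2024), henceforth LB, proposed correcting the least squares estimator by means of a preliminary estimate of the linear predictor. The principal statement among their main results, Theorem 3, establishes uniform consistency of the corrected estimator, in particular in the $\ell_\infty$ norm. Their guarantee for separated data rests on this theorem, which is the subject of the present paper. Its two companions, Theorems 4 and 5 of LB, are recovered as well.

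### 1.2. *Our approach*

LB write the mean of the least squares estimator as $\varsigma\beta^*+\delta$ and estimate the scale $\varsigma$ and shift $\delta$ by $\hat\varsigma$ and $\hat\delta$. Their proof bounds three errors separately and then recombines them. The least squares error is handled by a net of the sparse unit ball and sub-Gaussian tails (their Lemma S3 and Proposition 2). The error $\hat\varsigma-\varsigma$ requires a rational bound on $\tanh$ and a further three-term decomposition (Lemmas S4 and S5). The error $\hat\delta-\delta$ requires a comparison of two projections (Lemma S6).

We never introduce $\delta$. We work instead with the single random function

$$
\psi(x)=\tanh(x/2)-\hat\varsigma x,
$$

evaluated at both the true and the estimated linear predictor. Because the same slope is used at both points, the estimation error contains no term in $\hat\varsigma^{-1}-\varsigma^{-1}$. What remains besides noise is an increment of $\psi$, and $|\psi'|\le1/2$ whatever the data. Taking the inner product of this increment with the true linear predictor shows that $\hat\varsigma$ stays away from zero.

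Each coordinate of the noise has fourth moment $O(n^{-2})$, and there are fewer than $n$ coordinates. One application of Markov's inequality therefore completes the proof.

### 1.3. *Related work*

The closest work is the proof in the supplement to LB, and we know of no other proof of their theorem. The estimator and the assumptions are theirs. From their argument we retain the Lipschitz property of $\tanh$, the operator norm bound on the least squares map, and the restriction to an event on which the preliminary estimate is accurate. Inequality (4) below is a version of their Lemma S5 with a different proof. Sterzinger & Kosmidis (2023) compare the estimator numerically with a penalised likelihood method.

Writing a corrected estimator as linear noise plus a remainder is the standard way to analyse the debiased lasso (Zhang & Zhang, 2014; van de Geer et al., 2014), and identity (3) is of this type. Replacing the logistic Hessian by a multiple of the Gram matrix goes back at least to Böhning & Lindsay (1988); section 5 explains the connection. Erdogdu et al. (2016) study rescaled least squares under random designs. Bounding a maximum by an $\ell_q$ norm is classical; see Dümbgen et al. (2010). No result from any of these papers is assumed in our proofs.

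## 2. NOTATION AND LEAST SQUARES FRAMEWORK

The design matrix $X\in\mathbb R^{n\times p}$ has rows $x_i^T$ and rank $p<n$. Limits are taken as $n\to\infty$, with $p$, $X$ and $\beta^*$ allowed to depend on $n$. Scalar functions act on vectors entrywise. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Put $g(x)=\tanh(x/2)$ and $\eta^*=X\beta^*$, so that $\mathbb E(Y)=g(\eta^*)$. The entries of $\varepsilon=Y-g(\eta^*)$ are independent and centred. They have variances $1-g(\eta_i^*)^2$ and satisfy $|\varepsilon_i|\le2$, so

$$
\mathbb E(\varepsilon_i^2)\le1,\qquad \mathbb E(\varepsilon_i^4)\le4. \tag{1}
$$

Let $\Gamma$ be the diagonal covariance matrix of $\varepsilon$.

With $A=(X^TX)^{-1}X^T$, the least squares estimator is $\hat\beta^0=AY$ and the projection onto the column span of $X$ is $P_X=XA$. We use

$$
AX=I_p,\qquad AP_X=A,\qquad \|A\|_2^2=\lambda_{\max}\{(X^TX)^{-1}\}.
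$$

Let $\mathcal B_d$ be the set of $\alpha\in\mathbb R^p$ with $\|\alpha\|_2\le1$ and at most $d$ non-zero entries, and define

$$
\|z\|_{(d)}=\sup_{\alpha\in\mathcal B_d}|\alpha^Tz|.
$$

This satisfies the triangle inequality and is at most $\|z\|_2$. It equals $\|z\|_\infty$ when $d=1$ and $\|z\|_2$ when $d=p$.

## 3. PRELIMINARY RESULT

The only probabilistic estimate needed for consistency concerns the least squares noise $A\varepsilon=\hat\beta^0-\mathbb E(\hat\beta^0)$.

PROPOSITION 1. *For every $d>0$,*

$$
\mathbb E\big(\|A\varepsilon\|_{(d)}^4\big)\le4dp\,\|A\|_2^4 .
$$

## 4. MAIN RESULTS

### 4.1. *The corrected least squares estimator*

Let $\hat\eta\in\mathbb R^n$ be any estimator of $\eta^*$. It may depend on $Y$ arbitrarily and need not lie in the column span of $X$. Following LB, set

$$
\varsigma=\frac{\eta^{*T}g(\eta^*)}{\|\eta^*\|_2^2},\qquad
\hat\varsigma=\frac{\hat\eta^Tg(\hat\eta)}{\|\hat\eta\|_2^2},
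$$

each ratio being read as $1/2$ when its denominator vanishes. Their estimator is

$$
\tilde\beta^*=\hat\varsigma^{-1}(\hat\beta^0-\hat\delta),\qquad
\hat\delta=A(P_X-P_{\hat\eta})g(\hat\eta), \tag{2}
$$

where $P_{\hat\eta}$ projects onto the span of $\hat\eta$. They measure the accuracy of $\hat\eta$ by

$$
h=\begin{cases}
\|\hat\eta-\eta^*\|_2, & \eta^*=0,\\[2pt]
\|\hat\eta-\eta^*\|_2\,\max\{\|\eta^*\|_2^{-1},\,n^{-1/2}\}, & \eta^*\ne0.
\end{cases}
$$

The next proposition is deterministic: it holds for every realisation of $Y$ and $\hat\eta$.

PROPOSITION 2. *Both $\varsigma$ and $\hat\varsigma$ lie in $(0,1/2]$, and there is a vector $r\in\mathbb R^n$ such that*

$$
\hat\varsigma(\tilde\beta^*-\beta^*)=A(\varepsilon+r),\qquad \|r\|_2\le n^{1/2}h/2. \tag{3}
$$

*If $h\le1$, then also*

$$
|\hat\varsigma-\varsigma|\le2h. \tag{4}
$$

### 4.2. *Assumptions*

We make one assumption, which is Condition 2 of LB.

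*Condition A.* For a constant $B>0$, there is a non-empty set of designs $\mathcal H_B$, depending on $n$, whose members satisfy

$$
\varsigma^{-1}\le B,\qquad \lambda_{\max}\{(X^TX/n)^{-1}\}\le B, \tag{5}
$$

and for which $\sup_{X\in\mathcal H_B}\mathrm{pr}(h>\xi)\to0$ for every $\xi>0$.

The second inequality in (5) says that $\|A\|_2^2\le B/n$.

### 4.3. *Consistent estimation*

THEOREM 1. *Let $t>0$ and $\xi=\min\{1/(4B),\,t/(2B^{3/2})\}$. For every $d>0$ and every design satisfying* (5),

$$
\mathrm{pr}\Big\{\sup_{\alpha\in\mathcal B_d}|\alpha^T(\tilde\beta^*-\beta^*)|\ge t\Big\}
\le \mathrm{pr}(h>\xi)+\frac{1024B^6}{t^4}\,\frac{dp}{n^2}. \tag{6}
$$

*Consequently, under Condition A, if $p<n$ and $d=o(n)$, then*

$$
\sup_{X\in\mathcal H_B}\mathrm{pr}\Big\{\sup_{\alpha\in\mathcal B_d}|\alpha^T(\tilde\beta^*-\beta^*)|\ge t\Big\}\to0 .
$$

*In particular, $\sup_{X\in\mathcal H_B}\mathrm{pr}(\|\tilde\beta^*-\beta^*\|_\infty\ge t)\to0$.*

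Theorem 3 of LB is the case $d=O(1)$, stated there with the further hypothesis $\|\beta^*\|_\infty=O(1)$. Their Theorem 4 asserts that

$$
p^{-1/2}\|\tilde\beta^*-\beta^*\|_2=o_P(1)
$$

when $X\in\mathcal H_B$ for all large $n$. This follows at once, since $p^{-1/2}\|z\|_2\le\|z\|_\infty$. When $p=o(n)$, the choice $d=p$ removes the factor $p^{-1/2}$.

The range $d=o(n)$ is sharp. Take $X=n^{1/2}(I_p,\,0)^T$, $\beta^*=0$ and $\hat\eta=0$, so that Condition A holds with $B=2$. Then $\tilde\beta^*_j=2n^{-1/2}Y_j$, and $\|\tilde\beta^*-\beta^*\|_{(d)}=2(d/n)^{1/2}$ for every integer $1\le d\le p$.

### 4.4. *Prediction error*

Identity (3) also yields Theorem 5 of LB. A variance calculation replaces their use of the Hanson–Wright inequality.

THEOREM 2. *Under Condition A, if $X\in\mathcal H_B$ for all large $n$, then*

$$
n^{-1/2}\|X(\tilde\beta^*-\beta^*)\|_2=n^{-1/2}\varsigma^{-1}\|P_X\Gamma^{1/2}\|_F+o_P(1).
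$$

## 5. DISCUSSION

The bounds on $\beta^*$ in Condition 1 of LB play no part in our proofs, and are in fact implied by (5). The Cauchy–Schwarz inequality gives $\varsigma\|\eta^*\|_2\le\|g(\eta^*)\|_2\le n^{1/2}$, so $\|\beta^*\|_2=\|A\eta^*\|_2\le B^{3/2}$.

When $\hat\eta=X\hat\beta$, definition (2) rearranges to

$$
\tilde\beta^*=\hat\beta+(\hat\varsigma X^TX)^{-1}X^T\{Y-g(X\hat\beta)\}.
$$

With $1/2$ in place of $\hat\varsigma$, this is one step of the iteration of Böhning & Lindsay (1988). Under Condition A the starting point is already consistent, since $\|\hat\beta-\beta^*\|_2=\|A(\hat\eta-\eta^*)\|_2\le B^{1/2}h$. Theorem 1 thus says that the step preserves consistency, which explains why so little is needed to prove it. The bias reduction seen in the simulations of LB is a finer property, which is not addressed here.

## SUPPLEMENTARY MATERIAL

Complete proofs follow the references. The first three together form the whole proof of Theorem 1.

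---

# Supplementary material

## 1. PROOFS OF MAIN RESULTS

*Proof of Proposition 1.* If $\alpha\in\mathcal B_d$ has support $S$, two applications of the Cauchy–Schwarz inequality give

$$
(\alpha^Tz)^4\le\Big(\sum_{j\in S}z_j^2\Big)^2\le d\sum_{j=1}^pz_j^4 .
$$

For each row $a^T$ of $A$, independence and (1) give

$$
\mathbb E\{(a^T\varepsilon)^4\}\le4\sum_ia_i^4+3\sum_{i\ne k}a_i^2a_k^2\le4\|a\|_2^4\le4\|A\|_2^4 .
$$

Take $z=A\varepsilon$ and sum over the $p$ rows. □

*Proof of Proposition 2.* We have $g(0)=0$ and $g'=(1-g^2)/2\in(0,1/2]$. By the mean value theorem, $\hat\varsigma$ is an average of values $g'(u_i)$ with $|u_i|\le|\hat\eta_i|$, the weights being proportional to $\hat\eta_i^2$; if $\hat\eta=0$, it is $g'(0)$. Hence $\hat\varsigma\in(0,1/2]$, and likewise $\varsigma\in(0,1/2]$.

The function $\psi(x)=g(x)-\hat\varsigma x$ therefore has $\psi(0)=0$ and $|\psi'|\le1/2$. Put $r=\psi(\eta^*)-\psi(\hat\eta)$, so that

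$$
\|r\|_2\le\|\hat\eta-\eta^*\|_2/2\le n^{1/2}h/2 .
$$

Since $AP_X=A$ and $P_{\hat\eta}g(\hat\eta)=\hat\varsigma\hat\eta$, we have $\hat\delta=A\psi(\hat\eta)$. Also $Y=\hat\varsigma X\beta^*+\psi(\eta^*)+\varepsilon$. Thus

$$
\hat\varsigma\tilde\beta^*=A\{Y-\psi(\hat\eta)\}=\hat\varsigma\beta^*+A(\varepsilon+r),
$$

which proves (3).

Now let $h\le1$. The definition of $\hat\varsigma$ gives $\hat\eta^T\psi(\hat\eta)=0$, so

$$
(\varsigma-\hat\varsigma)\|\eta^*\|_2^2=\eta^{*T}\psi(\eta^*)=\eta^{*T}r+(\eta^*-\hat\eta)^T\psi(\hat\eta).
$$

The right-hand side has absolute value at most $\|\hat\eta-\eta^*\|_2(\|\eta^*\|_2+\|\hat\eta\|_2)/2$. If $\eta^*\ne0$, then $\|\hat\eta-\eta^*\|_2\le h\|\eta^*\|_2$ and $\|\hat\eta\|_2\le2\|\eta^*\|_2$, and (4) follows.

If $\eta^*=0$, then $\varsigma=1/2$ and $|u_i|\le h$. Hence $0\le\varsigma-g'(u_i)=g(u_i)^2/2\le h^2/8$, and averaging gives (4). □

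*Proof of Theorem 1.* Suppose that $h\le\xi$. As $B\ge\varsigma^{-1}\ge2$, we have $h\le1$, so (4) gives $\hat\varsigma\ge1/B-2\xi\ge1/(2B)$. By (3) and $\|A\|_2\le(B/n)^{1/2}$,

$$
\|\tilde\beta^*-\beta^*\|_{(d)}\le2B\|A\varepsilon\|_{(d)}+B^{3/2}h\le2B\|A\varepsilon\|_{(d)}+t/2 .
$$

An error of at least $t$ therefore requires either $h>\xi$ or $\|A\varepsilon\|_{(d)}\ge t/(4B)$. By Markov's inequality and Proposition 1, the latter event has probability at most

$$
\Big(\frac{4B}{t}\Big)^4\,\frac{4dpB^2}{n^2}.
$$

This proves (6). Since $\xi$ depends only on $t$ and $B$, and $dp/n^2\le d/n$, both terms in (6) tend to zero uniformly over $\mathcal H_B$ under Condition A when $d=o(n)$. The last assertion is the case $d=1$. □

## 2. PROOF OF THE ADDITIONAL RESULT

*Proof of Theorem 2.* Write $P=P_X$ and $m=\|P\Gamma^{1/2}\|_F$, so that $m^2=\mathrm{tr}(P\Gamma)\le p$. The sum

$$
\|P\varepsilon\|_2^2=\sum_iP_{ii}\varepsilon_i^2+2\sum_{i<k}P_{ik}\varepsilon_i\varepsilon_k
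$$

has mean $m^2$ and pairwise uncorrelated terms. By (1), its variance is at most $4\|P\|_F^2=4p$. As $(a-b)^4\le(a^2-b^2)^2$ for $a,b\ge0$, it follows that $\mathbb E\{(\|P\varepsilon\|_2-m)^4\}\le4p<4n$. Markov's inequality and $n^{-1/2}\|Pr\|_2\le h/2=o_P(1)$ then give

$$
n^{-1/2}\|P(\varepsilon+r)\|_2=n^{-1/2}m+o_P(1).
$$

By (3), $X(\tilde\beta^*-\beta^*)=\hat\varsigma^{-1}P(\varepsilon+r)$. By (4) and (5), $|\hat\varsigma^{-1}-\varsigma^{-1}|\le4B^2h$ whenever $h\le1/(4B)$, so $\hat\varsigma^{-1}=\varsigma^{-1}+o_P(1)$. Multiplying the two expansions proves the claim, because $\varsigma^{-1}\le B$ and $n^{-1/2}m\le1$. □
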